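# Failure of Newton's method for all Wolfe step lengths in strictly convex minimization with three or more variables

Claude

*Autonomous unpublished manuscript*

**Abstract** For every $n\ge3$ and any given Wolfe constants, we construct a strictly convex, coercive $C^\infty$ function on $\mathbb R^n$ and an open set of starting points from which Newton's method converges to a non-stationary point for *every* choice of Wolfe or exact step lengths. The Hessian is positive definite at all iterates. No such example exists for $n=2$, where suitable Wolfe steps force convergence to the minimizer as long as the Newton directions exist. A second example shows that the usual line searches can nevertheless fail for $n=2$ from almost every starting point. It covers the exact line search and a class of deterministic first-order Wolfe and backtracking procedures that try the unit step first. In this example the function is strictly convex, of class $C^2$, and depends on the line search.

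**Keywords** Newton's method · Wolfe conditions · False convergence · Convex minimization

**Mathematics Subject Classification** Primary 90C25; Secondary 49M15

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a strictly convex $C^2$ function that has a minimizer. Jarre and Toint [5] showed that Newton's method with line search may converge to a point $\bar x$ with $\nabla f(\bar x)\ne0$. In their first example the step lengths are selected, among those allowed by the Wolfe conditions, so as to produce the failure. Their second example uses exact line searches and a single starting point. This leaves open whether a better choice of Wolfe steps can always prevent the failure.

We show that for $n\ge3$ it cannot. For given Wolfe constants there are a strictly convex $C^\infty$ function with a minimizer and an open set of starting points from which all sequences of Wolfe or exact steps are infinite and converge to non-stationary points (Theorem 1). The steps may be random, or chosen with complete knowledge of $f$. If the sufficient decrease constant is below $\frac12$ and the unit step is taken whenever it is acceptable, the failure extends to every starting point outside a ball. The restriction $n\ge3$ is necessary (Theorem 2).

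For $n=2$ we then fix a line search, either the exact one or a deterministic first-order procedure of the kind specified in Sect. 5. We construct a strictly convex $C^2$ function on which it fails from almost every starting point (Theorem 3). Each false limit is an isolated singular point of the Hessian. This answers two questions left open in [5], on general starting points and on isolated singularities.

## 2 Known results and notation

All norms are Euclidean. A point $x$ is called *regular* for a convex $C^2$ function $f$ if $\nabla^2f(x)\succ0$, and *singular* otherwise. A *Newton sequence* has the form
$$x^{(k+1)}=x^{(k)}+\alpha_k\Delta x^{(k)},\qquad \Delta x^{(k)}=-\nabla^2f(x^{(k)})^{-1}\nabla f(x^{(k)}),\qquad \alpha_k>0 .$$
It ends if it reaches a stationary or singular point.

Let $0<c_1<c_2<1$ and $\phi(\alpha):=f(x+\alpha\Delta x)$. The Wolfe conditions are
$$\phi(\alpha)\le\phi(0)+c_1\alpha\phi'(0),\tag{1}$$
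$$\phi'(\alpha)\ge c_2\phi'(0).\tag{2}$$
The strong Wolfe conditions replace (2) by $|\phi'(\alpha)|\le c_2|\phi'(0)|$. We call a step *admissible* if it satisfies (2) and $\phi(\alpha)\le\phi(0)$. Wolfe steps and exact steps are admissible.

Newton's method with Wolfe steps converges to the minimizer if the initial level set is compact and consists of regular points [8, Chap. 3]. Byrd et al. [4] exclude certain false limits at which the Hessian has rank $n-1$ and the gradient is outside its range. Mascarenhas [6, 7] gives nonconvex examples of failure. The strictly convex examples in [5] are the closest to ours, and we take from them the idea of prescribing Newton directions by adjusting the Hessian at the iterates.

Bolte and Pauwels [3] construct a planar convex function whose Newton flow approaches the solution set without converging. Failure for all Wolfe steps is proved by Asl and Overton [2] for the gradient method on a nonsmooth convex function. For analytic functions, convergence of the iterates under an angle condition is studied in [1]. The smoothed maximum, the logarithmic cutoff and the resisting-oracle argument used below are standard devices.

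Two elementary facts will be needed. First, if $g^Tv<0$, then
$$A:=I-\frac{vv^T}{v^Tv}-\frac{gg^T}{g^Tv}\quad\text{satisfies}\quad A\succ0,\quad Av=-g.\tag{3}$$
Second, for a convex $C^1$ function, both $f$ and $\|\nabla f\|$ attain their maximum over a closed ball on its boundary. For the gradient, follow the ray from $y$ in the direction $\nabla f(y)$, along which the slope does not decrease.

## 3 An example for all Wolfe step lengths

Let $n\ge3$. The example is built from convex functions that are affine outside thin "walls". The Newton direction runs along wall $k$ until it meets wall $k+1$, which stops every admissible step. If both walls contributed curvature at that place, the next Newton direction could escape. Wall $k$ is therefore bent slightly out of the way before the two meet.

**The walls.** Fix a convex $C^\infty$ function $\rho$ with $\rho(t)=0$ for $t\le-1$ and $\rho(t)=t$ for $t\ge1$. Then $0\le\rho'\le1$. Put $\rho_w(t):=w\rho(t/w)$. For $k\ge9$ let
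$$r_k:=2^{-k},\quad a_k:=2^{-k^2},\quad b_k:=2^{-4k-1},\quad w_k:=2^{-5k-5},\quad \eta_k:=r_ka_{k+1},$$
so that
$$b_kr_k=16w_k,\qquad a_kb_k=r_k\eta_k.\tag{4}$$
Let $\xi_k$ denote the coordinate $x_1$ for odd $k$ and $x_2$ for even $k$. Put $\tau_k:=r_k-\xi_k$ and define
$$W_k(x):=\rho_{w_k}\bigl(\tau_k+b_k\,\rho_{w_k}(r_k-\xi_{k+1})\bigr),\qquad
F(x):=x_3+\frac12\sum_{i=4}^nx_i^2+\sum_{k\ge9}a_kW_k(x).$$
Each $W_k$ is convex. On bounded sets its derivatives of order $m$ are $O(w_k^{-m})$, and $\sum_k a_kw_k^{-m}<\infty$ for every $m$. Hence $F$ is convex and $C^\infty$.

For $k\ge10$ define a box $S_k$ and a longer box $C_k$ by
$$S_k:\quad -w_k\le\tau_k\le\frac{r_k}{16},\quad -2w_{k-1}\le\tau_{k-1}\le\frac{r_{k-1}}8,\quad |x_i|\le1-r_k\ \ (i\ge3),$$
$$C_k:\quad -2w_k\le\tau_k\le\frac{r_k}8,\quad \tau_{k-1}\ge-2w_{k-1},\quad \tau_{k+1}\le\frac{r_{k+1}}{16},\quad |x_i|\le1-r_{k+1}\ \ (i\ge3).$$
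Since $\xi_{k-1}=\xi_{k+1}$, we have $S_k\subset C_k\subset[-1,1]^n$. Moreover,
$$x\in C_k,\ \ \tau_{k+1}\ge-w_{k+1}\quad\Longrightarrow\quad x\in S_{k+1}.\tag{5}$$
On $C_k$,
$$\tfrac78r_k\le\xi_k\le\tfrac98r_k,\qquad \tfrac{15}{32}r_k\le\xi_{k+1}\le\tfrac94r_k.\tag{6}$$

These bounds determine the walls $W_j$, $j\neq k$, on $C_k$.

- For $j\ge k+2$, both $x_1$ and $x_2$ exceed $r_j+w_j$, so $W_j=0$.
- For $j=k+1$, the inner term vanishes, so $W_{k+1}=\rho_{w_{k+1}}(\tau_{k+1})$.
- For $j<k$, we have $r_j-\xi_{j+1}\ge r_j/4>w_j$ and $\tau_j\ge-2w_j$. By (4), the argument of the outer $\rho_{w_j}$ is at least $2w_j$, so $W_j$ is affine.

Thus, on $C_k$,
$$F=\ell_k+\frac12\sum_{i\ge4}x_i^2+a_kW_k+a_{k+1}\rho_{w_{k+1}}(\tau_{k+1}),\tag{7}$$
where $\ell_k-x_3$ is an affine function of $(x_1,x_2)$ whose partial derivatives are bounded in modulus by $\sum_ja_j$. On $S_k$ we have $\xi_{k+1}\ge\frac74r_k$. There the last term of (7) vanishes and $W_k=\rho_{w_k}(\tau_k)$.

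Let $E_k$ be the plane spanned by the $\xi_{k+1}$-axis and the $x_3$-axis. Define $v_k\in E_k$ by
$$\xi_{k+1}(v_k)=-1,\qquad \nabla\ell_k^Tv_k=-\eta_k .$$
Its $x_3$-component has modulus at most $\eta_k+\sum_ja_j<\frac18$. By (4) and (7), on $C_k$,
$$\nabla F(x)^Tv_k=-\eta_k+\theta(x)\,r_k\eta_k+a_{k+1}\rho'(\tau_{k+1}/w_{k+1}),\qquad 0\le\theta(x)\le1.\tag{8}$$
Choose $\epsilon_k\in(0,w_k)$ so small that
$$|g^Tv-\nabla F(x)^Tv_k|\le r_k\eta_k\quad\text{if }x\in C_k,\ \ \|g-\nabla F(x)\|<\epsilon_k,\ \ \|v-v_k\|<\epsilon_k.\tag{9}$$

**The Newton directions.** Say that a function $G$ has property $(P_k)$ if:

1. $\|\nabla G-\nabla F\|<\epsilon_k$ on $C_k$;
2. at each point of $S_k$, the Hessian of $G$ is positive definite and the Newton direction of $G$ is a positive multiple of a vector $v$ with $\xi_{k+1}(v)=-1$ and $\|v-v_k\|<\epsilon_k$.

By compactness, $(P_k)$ is stable under perturbations that are small in $C^2(C_k)$. We now obtain all these properties at once.

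On $S_k$, the projection $g_k$ of $\nabla F$ onto $E_k$ is constant, and $g_k^Tv_k=-\eta_k<0$. Also, $\nabla^2F$ is positive semidefinite there and has $E_k$ in its kernel. Let $A_k\succ0$ be block diagonal with respect to $E_k\oplus E_k^\perp$. Its first block maps $v_k$ to $-g_k$, as in (3), and its second block is $M_kI$. Put
$$\Psi_k(x):=\rho\bigl(\tfrac12x^TA_kx+N_k(\xi_{k+1}-\tfrac32r_k)\bigr).$$
This function is convex. Given $M_k$, take $N_k$ so large that $\nabla^2\Psi_k=A_k$ on $S_k$ and that $\Psi_k$ vanishes near $\{x\in[-1,1]^n:\xi_{k+1}\le r_k\}$. By (6), this set contains every $C_j$ with $j>k$.

Let $\Delta x$ be the Newton direction of $F+\delta\Psi_k$ at $x\in S_k$, where $\delta>0$. The $E_k$-component of $\delta\Delta x$ is $v_k+O(\delta)$, uniformly on $S_k$. The other component has norm at most
$$\bigl(\|\nabla F(x)\|+\delta\|\nabla\Psi_k(x)\|\bigr)/M_k .$$
So if $M_k$ is fixed large enough, $F+\delta\Psi_k$ has property $(P_k)$ for all small $\delta>0$.

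Choose such values $\delta_{10},\delta_{11},\dots$ successively. After choosing $\delta_k$, fix $\mu_k>0$ such that every function within $\mu_k$ of $F+\delta_k\Psi_k$ in $C^2(C_k)$ has property $(P_k)$. Each $\delta_j$ is taken so small that
$$\|\delta_j\Psi_j\|_{C^2(C_k)}\le2^{-j}\mu_k\quad(10\le k<j),\qquad \|\delta_j\Psi_j\|_{C^j(\{\|x\|\le j\})}\le2^{-j}.\tag{10}$$

The boxes $C_k$ accumulate only at the compact convex set
$$L:=\{x: x_1=x_2=0,\ |x_i|\le1\ (i\ge3)\}.$$
Write $L$ as an intersection of closed balls $\{\|x-m_j\|\le R_j\}$, $j\ge10$, each containing $L$ in its interior. Let $\kappa$ be convex and $C^\infty$, with $\kappa=0$ on $(-\infty,0]$ and $\kappa'>0$ on $(0,\infty)$. The convex function $\Theta_j(x):=\kappa(\|x-m_j\|^2-R_j^2)$ has a positive definite Hessian outside the $j$-th ball. It vanishes near all but finitely many $C_k$. Hence there is $\delta_j'>0$ such that $\delta_j'\Theta_j$ satisfies both bounds in (10), the first one for all $k\ge10$.

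It follows that
$$G:=F+\sum_{j\ge10}(\delta_j\Psi_j+\delta'_j\Theta_j)$$
is convex and $C^\infty$, equals $F$ on $L$, and has a positive definite Hessian outside $L$. On $C_k$ it differs from $F+\delta_k\Psi_k$ by less than $\mu_k$ in the $C^2$ norm. It therefore has property $(P_k)$ for every $k\ge10$.

**The objective function.** The Hessian of $e^G$ is $e^G(\nabla^2G+\nabla G\nabla G^T)$. So outside $L$ the Newton direction of $e^G$ is that of $G$ divided by $1+\nabla G^T(\nabla^2G)^{-1}\nabla G$. A segment on which $e^G$ is affine would have to lie in $L$. But on $L$, the function $e^G$ is a positive multiple of $\exp(x_3+\frac12\sum_{i\ge4}x_i^2)$, which is strictly convex there. Hence $e^G$ is strictly convex.

Given $c_2<1$, fix $k_0\ge10$ with $c_2\le1-4r_{k_0}$ and an interior point $p$ of $S_{k_0}$. Choose $R$ with $[-1,1]^n\subset\{\|x-p\|<R\}$, and let $q(x):=\lambda(\|x-p\|^2-4R^2)$. For large $\lambda$ we have $q<e^G-1$ when $\|x-p\|\le R$, and $q>e^G+1$ when $\|x-p\|=3R$. Define
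$$f:=\begin{cases}e^G+\rho(q-e^G)&\text{for }\|x-p\|\le3R,\\ q&\text{otherwise.}\end{cases}$$
Then $f$ is $C^\infty$ and coercive, and it equals $e^G$ near $[-1,1]^n$. In the first case its Hessian is
$$(1-\rho')\nabla^2e^G+\rho'\,\nabla^2q+\rho''\,\nabla(q-e^G)\nabla(q-e^G)^T .$$
Thus all points outside $L$ are regular, and $f$ is strictly convex.

**The line search.** We now show that for $k\ge k_0$, every admissible step from $x\in S_k$ ends in $S_{k+1}$.

Let $v$ be as in $(P_k)$ and put $\psi(s):=G(x+sv)$. Along this ray $\tau_{k+1}$ increases at unit rate. By (6), it reaches $r_{k+1}/16=r_k/32$ at some $\bar s\le2r_k$. For $0\le s\le\bar s$, the value of $\tau_k$ changes by at most $2r_k\epsilon_k\le w_k$. Each $x_i$ with $i\ge3$ changes by at most $2r_k(\frac18+\epsilon_k)\le r_k/2$. So this part of the ray lies in $C_k$, and (8) and (9) give
$$\begin{aligned}
&\psi'\ge-2\eta_k&&\text{on }[0,\bar s],\\
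&\psi'\ge a_{k+1}-2\eta_k&&\text{where }\tau_{k+1}\ge w_{k+1},\\
&-(1+r_k)\eta_k\le\psi'\le-(1-2r_k)\eta_k&&\text{where }\tau_{k+1}\le-w_{k+1}.
\end{aligned}$$
The second bound holds on a subinterval of $[0,\bar s]$ of length at least $r_k/64$. Therefore
$$\psi(\bar s)-\psi(0)\ge-4r_k\eta_k+\frac{r_ka_{k+1}}{64}=r_ka_{k+1}\Bigl(\frac1{64}-4r_k\Bigr)>0 .$$
By convexity, any step that does not increase $f$ has $s<\bar s$.

If such a step ends at a point with $\tau_{k+1}\le-w_{k+1}$, then $\psi(s)-\psi(0)\ge-4r_k\eta_k\ge-r_k$, and
$$\frac{\nabla f(x+sv)^Tv}{\nabla f(x)^Tv}=e^{\psi(s)-\psi(0)}\,\frac{\psi'(s)}{\psi'(0)}\ge e^{-r_k}\,\frac{1-2r_k}{1+r_k}>1-4r_k\ge c_2 .$$
This violates (2). By (5), every admissible step therefore ends in $S_{k+1}$.

Consequently, a Newton sequence with admissible steps and $x^{(0)}\in S_{k_0}$ satisfies $x^{(i)}\in S_{k_0+i}$ for all $i$. Its steps have length at most $4r_{k_0+i}$, so it converges to some $\bar x\in L$. Since $\partial F/\partial x_3=1$ and $\epsilon_k\to0$, the properties $(P_k)$ give $\partial G/\partial x_3(\bar x)=1$. Thus $\nabla f(\bar x)\ne0$.

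Newton sequences and conditions (1), (2) are invariant under translations and positive rescalings of $x$ and of $f$. Moving $p$ to the origin and rescaling proves the main result.

**Theorem 1** *Let $n\ge3$, $c_2\in(0,1)$ and $\epsilon>0$. There are a strictly convex $f\in C^\infty(\mathbb R^n)$, equal to $\frac12\|x\|^2$ for $\|x\|\ge\epsilon$, and a neighborhood of the origin with the following property. Every Newton sequence that starts in this neighborhood and uses admissible steps is infinite, consists of regular points, and converges to a non-stationary point. This holds in particular for all choices of Wolfe steps, with any $c_1\in(0,c_2)$, and of exact steps.*

Suppose in addition that $c_1<\frac12$, and take $\epsilon\le\min\{c_2,\sqrt{1-2c_1}\}$. The unit Newton step from any $x$ with $\|x\|\ge1$ ends at the origin. Since $f(0)\le\epsilon^2/2$ and $\|\nabla f(0)\|\le\epsilon$, it satisfies the strong Wolfe conditions. Hence every Wolfe line search that takes the unit step whenever it satisfies these conditions fails from *every* starting point outside the unit ball.

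## 4 Choosing the step length in two variables

In the plane there is only one direction tangent to a level curve, and a line search can look for curvature in that direction.

**Theorem 2** *Let $f\in C^2(\mathbb R^2)$ be strictly convex and coercive, let $\sigma>0$, and put $u_k:=\Delta x^{(k)}/\|\Delta x^{(k)}\|$. An infinite Newton sequence converges to the minimizer if its steps satisfy the strong Wolfe conditions and*
$$u_k^T\nabla^2f(x^{(k+1)})u_k\ge\sigma\,|\nabla f(x^{(k)})^Tu_k|.\tag{11}$$
*Such a step exists at every regular non-stationary iterate if $\sigma D\le c_2-c_1$, where $D$ is the diameter of $\{f\le f(x^{(0)})\}$.*

*Proof* Write $g_k:=\nabla f(x^{(k)})$ and $e_k:=|g_k^Tu_k|>0$. Consider the segment of the search ray on which the slope in the direction $u_k$ rises from $-c_2e_k$ to $-c_1e_k$. All its points satisfy the strong Wolfe conditions, and its length is at most $D$. If $\sigma D\le c_2-c_1$, the mean value theorem gives a point of it that satisfies (11).

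Now suppose that the sequence does not converge to the minimizer. Then $\|g_k\|\ge\gamma>0$ for all $k$. Let $\Lambda$ bound $\|\nabla^2f\|$ on the initial level set. By (2) the $k$-th step has length at least $(1-c_2)e_k/\Lambda$. By (1) it decreases $f$ by at least $c_1(1-c_2)e_k^2/\Lambda$. Hence $e_k\to0$.

Let $H:=\nabla^2f(x^{(k+1)})$. We have $Hu_{k+1}=-\mu g_{k+1}$ for some $\mu>0$, so
$$\mu^2\gamma^2\le\|Hu_{k+1}\|^2\le\Lambda\,u_{k+1}^THu_{k+1}=\Lambda\mu e_{k+1}.$$
It follows that $u_{k+1}^THu_{k+1}\le\Lambda e_{k+1}^2/\gamma^2$.

Let $t$ be a unit vector orthogonal to $g_{k+1}$. Since $n=2$ and $|g_{k+1}^Tu_k|\le e_k$, the vector $u_k$ is within $2e_k/\gamma$ of $t$ or $-t$. Likewise $u_{k+1}$ is within $2e_{k+1}/\gamma$ of $t$ or $-t$. The triangle inequality for the norm defined by $H$ gives
$$\sigma e_k\le u_k^THu_k\le9\Lambda(e_k+e_{k+1})^2/\gamma^2 .$$
For infinitely many $k$ we have $e_{k+1}\le e_k$, and then $e_k\ge\sigma\gamma^2/(36\Lambda)$. This contradicts $e_k\to0$. ∎

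Thus, for $n=2$ and any starting point, some sequence of Wolfe steps either ends or converges to the minimizer. In particular, Theorem 1 is false for $n=2$.

## 5 Using a given line search in two variables

Condition (11) involves second derivatives, which the usual procedures do not evaluate. Let $c_1<\frac12$ and $\beta\in(0,1)$. A *finite line search* is a deterministic procedure that, given $x,\Delta x,f(x),\nabla f(x)$, evaluates $f$ and $\nabla f$ at trial points $x+\alpha\Delta x$ with $\alpha>0$, and returns the last trial step. Its trial steps and stopping decisions are Borel functions of the data seen so far. We require:

1. The first trial step is $\alpha=1$.
2. It stops, at the latest, when a trial step satisfies the strong Wolfe conditions and gives a smaller value than all earlier trials.
3. For every strictly convex coercive $C^2$ function it stops after finitely many trials, with a step satisfying (1). This step also satisfies (2), or is at least $1$, or is at least $\beta$ times a trial step that violates (1).

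Armijo backtracking and the bracketing and bisection procedure for the Wolfe conditions are examples.

Fix either a finite line search or the exact line search. The *inspected points* of a step are $x$ and the trial points. In the exact case they are $x$ and the next iterate. Among strictly convex coercive functions, a step is unchanged if $f$ is altered while keeping its Hessian at $x$ and its values and gradients at the inspected points. Let $\mathbb P$ denote the standard Gaussian measure on the starting points in $\mathbb R^2$.

A regular non-stationary point cannot be an accumulation point of the iterates. Indeed, near such a point $\phi'(0)$ is bounded away from zero, and all steps below some $\alpha_0>0$ satisfy (1) and violate (2). Each iteration from there therefore decreases $f$ by a fixed amount.

**Local modifications.** Let $f$ and $h$ be $C^2$ near $p$, with equal values and gradients at $p$. Suppose both Hessians at $p$ lie strictly between $0$ and $\delta I$. Take a smooth $\omega:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $r,\eta\in(0,1)$ put
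$$\chi(x):=\omega\bigl(\eta\log(r/\|x-p\|)\bigr),\qquad \chi(p):=1,\qquad \tilde f:=f+\chi\,(h-f).\tag{12}$$
Then $\|\nabla\chi\|=O(\eta/\|x-p\|)$ and $\|\nabla^2\chi\|=O(\eta/\|x-p\|^2)$, so
$$\nabla^2\tilde f=(1-\chi)\nabla^2f+\chi\nabla^2h+O(\eta).$$
For small $r$ and $\eta$, we get $0\prec\nabla^2\tilde f\prec\delta I$ on the disc of radius $r$ about $p$. Also $\tilde f=h$ near $p$, and $\tilde f=f$ outside a smaller disc. We call this *inserting $h$ at $p$*.

**Lemma 1** *Let $f\in C^2(\mathbb R^2)$ be strictly convex and coercive. Let $U$ be an open disc with center $p$ whose closure does not contain the minimizer, and let $0\prec\nabla^2f\prec\delta I$ on $U$. There is a strictly convex $\tilde f\in C^2(\mathbb R^2)$ such that:*

- *$\tilde f=f$ outside $U$, the value and gradient at $p$ are unchanged, and $\nabla^2\tilde f\preceq\delta I$ on $U$;*
- *$U$ contains exactly one singular point $z$;*
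- *the Newton sequence from $p$ is infinite and converges to $z$;*
- *the starting points whose sequence contains $z$ form a null set.*

*Proof* Start with $h_0=f$, $p_0=p$ and $V_0=U$. Suppose that $p_0,\dots,p_k$ are the first iterates for $h_k$, and that $0\prec\nabla^2h_k\prec2^{-k}\delta I$ on an open set $V_k$ with $p_k\in V_k\subset U$. Choose an open disc $U_k$ about $p_k$, of radius at most $2^{-k}$ and with $\overline{U_k}\subset V_k$, such that:

(a) the first $k$ steps from $p$ inspect no point of $\overline{U_k}\setminus\{p_k\}$;

(b) the set $Z_k$ of starting points whose first $k$ steps for $h_k$ inspect a point of $U_k\setminus\{p_k\}$ has $\mathbb P(Z_k)\le2^{-k}$.

Both hold for a small radius, because $k$ steps from any starting point inspect only finitely many points.

Within $U_k$, insert at $p_k$ a quadratic with Hessian $2^{-k-2}\delta I$. Let $V_{k+1}\subset U_k$ be an open disc about $p_k$ on whose closure the function is now this quadratic. Choose a descent direction $v$ so close to the tangent of the level curve that the ray from $p_k$ leaves $V_{k+1}$ at a value above $h_k(p_k)$.

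Within $V_{k+1}$, insert at $p_k$ a second quadratic. Its Hessian is a small positive multiple of the matrix (3) with $g=\nabla h_k(p_k)$, so that the Hessian stays below $2^{-k-1}\delta I$ on $V_{k+1}$. Call the result $h_{k+1}$. By (a), the first $k$ steps from $p$ are unchanged. The next step follows $v$ and decreases the function, so $p_{k+1}\in V_{k+1}$. This completes the induction.

Since $\|\nabla^2h_{k+1}-\nabla^2h_k\|\le2^{-k}\delta$ and all $h_k$ agree outside $U$, they converge in $C^2$ to a convex function $\tilde f$. The discs $U_k$ shrink to a point $z$, and (a) shows that $z\ne p_k$ for all $k$. The function $\tilde f$ agrees with $h_k$ outside $U_k$, and to first order at $p_k$. Hence $z$ is its only singular point in $U$, it is strictly convex, and $(p_k)$ is its Newton sequence from $p$.

For a starting point outside $Z_k$, the first $k$ steps for $\tilde f$ agree with those for $h_k$ unless $p_k$ is reached. After that the iterates are $p_{k+1},p_{k+2},\dots$. So none of the first $k$ steps ends at $z$. A starting point whose $i$-th iterate is $z$, with $i\ge1$, thus lies in $Z_k$ for all $k\ge i$. By (b), these points form a null set. ∎

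Applied to $\frac12\|x\|^2$, the lemma gives false convergence for a function with a single singular point, as suggested at the end of [5]. To reach almost every starting point, we lead many sequences to one point $p$ and repeat this at smaller and smaller scales.

**A model function.** Let $c'\in(c_1,\frac12)$. Subtract $\epsilon x_1\chi_0(x)$ from $\frac12\|x\|^2$, where $\chi_0$ is smooth, equals $1$ near $0$, and is supported in the open unit disc. For small $\epsilon>0$ the Hessian is uniformly close to $I$, and the minimizer is $m'=(\epsilon,0)$. Insert at $m'$ a quadratic with Hessian $\frac12I$, and call the result $\Gamma$. For small parameters, $0\prec\nabla^2\Gamma\prec2I$ and
$$\Gamma(x)-\Gamma(m')\ge c'\,\nabla\Gamma(x)^T(x-m')\quad\text{for all }x.\tag{13}$$
Before the insertion, (13) holds because the Hessian is close to $I$. In the disc of the insertion it holds because, by (12),
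$$\Gamma(x)-\Gamma(m')=\tfrac12(1-\tfrac12\chi)\|x-m'\|^2,\qquad \nabla\chi^T(x-m')=O(\eta).$$
For a finite line search we use this model and set $p^*:=0$.

For the exact line search, (13) is not needed. We fix one $\Gamma$ and modify it further. Starting from $y_1=0$, take two exact steps along descent directions that do not point at $m'$. This gives non-stationary points $y_2$ and $p^*:=y_3$. With $v_i:=y_{i+1}-y_i$ and $g_i:=\nabla\Gamma(y_i)$, we have $g_i^Tv_i<0=g_{i+1}^Tv_i$. In particular $v_1$ and $v_2$ are independent. Let $\nu_i$ be a unit normal to $v_i$. For $i=1,2$, insert at $y_i$ the function
$$h_i(x):=\Gamma(y_i)-1+\exp\bigl(g_i^T(x-y_i)+\tfrac12(\nu_i^T(x-y_i))^2\bigr).$$
Its Hessian is positive definite, and $\nabla^2h_i\,v_i=(g_i^Tv_i)\nabla h_i$. So the Newton direction near $y_i$ is a positive multiple of $v_i$. Moreover, $\nabla h_2^Tv_1=0$ on the line $y_2+\mathbb Rv_2$. Every point near $0$ is therefore sent to a point of this line near $y_2$, and from there to $p^*$.

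On the line through $0$ orthogonal to $g_1$, the minimizer of $\Gamma$ is $0$. By continuity there is an open arc $\Omega$ of unit vectors $u$ such that the minimizer of $\Gamma$ on $\mathbb Ru$ is sent to $p^*$ in two steps.

Let $\vartheta>0$ be the length of $\Omega$ divided by $2\pi$, and let $\vartheta:=1$ for a finite line search. In both cases $\nabla^2\Gamma\prec KI$ with a fixed constant $K$.

**The induction.** Call a strictly convex coercive $C^2$ function $f$ with minimizer $m$ a *stage* if:

- $f(x)=f(m)+\frac\lambda2\|x-m\|^2$ near $m$, for some $\lambda>0$;
- it has finitely many singular points, with distinct function values, and almost no Newton sequence reaches one of them;
- in the case of a finite line search, there is $c\in(c_1,\frac12)$ with
$$f(x)-f(m)\ge c\,\nabla f(x)^T(x-m)\quad\text{for all }x.\tag{14}$$

Let $B_R$ be a closed disc of radius $R$ about $m$, contained in the open region where $f$ is quadratic. It is a sublevel set, and any other point of it is sent to $m$ in one step. The accumulation points of an infinite sequence are therefore singular. As they all have the same value, the sequence converges. Let $X(f)$ be the set of starting points with infinite sequences. Almost every other sequence ends at $m$.

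Let $r=\epsilon R$ with small $\epsilon>0$, and let $\tilde f$ be any strictly convex $C^2$ function equal to $f$ outside $B_r$. Then $B_r$ is a sublevel set of both functions. An exact step from a regular $x\notin B_R$ is the same for both, unless it ends in $B_r$ for both.

A finite line search from such an $x$ gives the same step for both functions in all cases. To see this, put $D:=\nabla f(x)^T(x-m)$. By convexity,
$$D\ge R\|\nabla f(x)\|,\qquad D\ge\lambda R\|x-m\|\ge\lambda R^2 .$$
For $y\in B_r$ we have $\tilde f(y)\le f(m)+\lambda r^2/2$ and $\|\nabla\tilde f(y)\|\le\lambda r$. Consequently
$$|\nabla f(x)^T(x-y)-D|\le\epsilon D,\qquad f(x)-\tilde f(y)\ge(c-\tfrac12\epsilon^2)D,\qquad|\nabla\tilde f(y)^T(x-y)|\le2\epsilon D .$$
Fix $c'\in(c_1,c)$. For small $\epsilon$, independent of $x$, $y$, $R$ and $\tilde f$, this gives
$$f(x)-\tilde f(y)\ge c'\,\nabla f(x)^T(x-y),\qquad|\nabla\tilde f(y)^T(x-y)|\le c_2\nabla f(x)^T(x-y).\tag{15}$$
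These bounds also apply to $\tilde f=f$. By requirement 2, both searches stop at their first trial point in $B_r$, if there is one. Until then they see the same data, which proves the claim.

For either kind of line search, sequences that avoid $B_R$ are thus unaffected by the change. This includes all sequences starting in $X(f)$.

Now let $Y$ be the set of starting points $x\ne m$ whose sequence ends at $m$, and let $y(x)$ be the iterate preceding $m$. Then $\mathbb P(Y)=1-\mathbb P(X(f))$. In the exact case, averaging over all rotations gives a rotation $T$ such that $T(y(x)-m)$ has its direction in $\Omega$ on a subset of $Y$ of measure at least $\vartheta\,\mathbb P(Y)$. In the finite case take $T=I$ and all of $Y$. Choose $R$ so small that $y(x)\notin B_R$ on at least half of this subset, by measure.

On $B_R$, replace $f$ by
$$f(m)+\lambda r^2\,\Gamma\bigl(T(x-m)/r\bigr).$$
This changes $f$ only in $B_r$ and creates no singular point. Near the new minimizer the Hessian is $\frac\lambda2I$. In the finite case, (13) and (15) show that (14) holds with $c'$ and the new minimizer. In both cases, the sequences from a subset of $Y$ of measure at least $\vartheta\,\mathbb P(Y)/2$ now reach the non-stationary point $p:=m+rT^{-1}p^*$.

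Apply Lemma 1 at $p$, with $\delta=K\lambda$ and a small disc $U\subset B_r$, and call the result $f^+$. Each of these sequences inspects finitely many points before arriving at $p$. So for small $U$ at least half of them, by measure, still arrive at $p$ and then converge to the new singular point.

The function $f^+$ is again a stage. Its new singular point has a lower value than the old ones, and almost no sequence reaches it. Sequences that reach an old singular point avoid $B_R$, so they are sequences for $f$. In the finite case, (14) survives on a small $U$ with a constant in $(c_1,c')$, because the value and gradient at $p$ are unchanged and the Hessian is bounded by $K\lambda$. Altogether,
$$X(f)\subset X(f^+),\qquad1-\mathbb P(X(f^+))\le\bigl(1-\tfrac\vartheta4\bigr)\bigl(1-\mathbb P(X(f))\bigr).\tag{16}$$

Start with $f_0=\frac12\|x\|^2$ and put $f_{j+1}:=f_j^+$. Choose each disc $B_R$ inside the preceding $B_r$, with radii tending to zero. Since $\lambda$ is halved each time, $\|\nabla^2f_{j+1}-\nabla^2f_j\|\le(K+1)2^{-j}$. So the $f_j$ converge in $C^2$ to a convex coercive function $f$, which is minimized at the common point $x^*$ of the discs.

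The singular points of $f$ other than $x^*$ are those created by Lemma 1, one at each stage. As they are countable, $f$ is strictly convex. It equals $f_j$ outside the $j$-th disc $B_r$, so the sequences from $X(f_j)$ are also Newton sequences for $f$. By (16), $\bigcup_jX(f_j)$ has full measure. This proves the following result.

**Theorem 3** *For the exact line search, and for each finite line search, there is a strictly convex coercive $f\in C^2(\mathbb R^2)$ with the following properties. Its Hessian is positive definite except at its minimizer $x^*$ and at a sequence of non-stationary points $z_j\to x^*$. For Lebesgue almost every starting point, the Newton sequence is infinite and converges to one of the $z_j$.*

For the exact line search, some regular starting points must succeed. Take a level curve of $f$ without singular points, and let $x$ maximize $(x-x^*)^T\nabla f(x)$ on it. The Lagrange condition makes $\nabla^2f(x)(x-x^*)$ parallel to $\nabla f(x)$, so one exact Newton step leads from $x$ to $x^*$.

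Theorem 1 relies on the curvature condition (2), and backtracking is covered here only by Theorem 3, where the function depends on the procedure. We do not know whether Theorem 1 extends to all steps that decrease $f$ and are at least a fixed fraction of the exact step.

## References

1. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
2. Asl, A., Overton, M.L.: Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions. arXiv:1711.08517
3. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999
4. Byrd, R., Marazzi, M., Nocedal, J.: On the convergence of Newton iterations to non-stationary points. Math. Program. **99**, 127–148 (2004)
5. Jarre, F., Toint, Ph.L.: Simple examples for the failure of Newton's method with line search for strictly convex minimization. Math. Program. **158**, 23–34 (2016)
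6. Mascarenhas, W.F.: On the divergence of line search methods. Comput. Appl. Math. **26**, 129–169 (2007)
7. Mascarenhas, W.F.: Newton's iterates can converge to non-stationary points. Math. Program. **112**, 327–334 (2008)
8. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
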